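# Optimal Alignment Through Random Play: The Interaction Complexity of Helping With an Unobserved Convex Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

A helper with $d_2$ action coordinates commits to affine policies, and an agent with $d_1$ coordinates best-responds under a cost that the helper never sees. We determine how many interactions are needed to minimize that cost. Let $d=d_1+d_2$. For convex $\beta$-smooth costs with initial distance $R$, the number needed for accuracy $\epsilon$ is
$$\Theta\Big(1+\frac{\sqrt{d\,d_2}}{d_1}\sqrt{\frac{\beta R^2}{\epsilon}}\Big).$$
The upper bound holds in all dimensions. The lower bound holds for every adaptive randomized helper and every split of $d$, once $d$ is polynomially large in $\beta R^2/\epsilon$. The algorithm rests on an exact identity: up to a known constant, the direction of a best response on a random subspace is an unbiased estimate of a normalized negative gradient at a point that is never played. We also remove smoothness and conditioning altogether. If $d_1$ is a fixed fraction of $d$, then $O(d\log(1/\epsilon))$ interactions suffice for Lipschitz convex costs, the same order as for an optimizer that observes subgradients.

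## 1 INTRODUCTION

An assistive machine can usually observe what its user does, but not what the user is trying to minimize. Isa et al. (2025, 2026) showed that actions can be enough. Their helper announces an affine policy, the user optimizes along its graph, and the next policy passes through the resulting joint action. For smooth Polyak-Łojasiewicz (PŁ) costs with condition number $\kappa$, their guarantee is at best of order $(d/d_1)\,\kappa\log(1/\epsilon)$ epochs. Each epoch is a trial in which a person or a learning agent must adapt, so epochs are the scarce resource. This raises the question we answer: *how many interactions does alignment require, and what is an observed action worth compared with a gradient?*

The obstacle to faster rates is that a best response is a distorted gradient. For a quadratic with Hessian $H$, the displacement on a subspace with orthonormal basis $V$ is $-V(V^\top HV)^{-1}V^\top\nabla f$. Its cosine with the projected negative gradient can be of order $\kappa^{-1/2}$, and for general costs the distortion changes from point to point.

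Earlier accelerated methods avoid this obstacle in one of three ways. Some treat only quadratics (Tu et al., 2017; Gower et al., 2018). Some observe projected gradients (Omiya et al., 2026). Others use line searches or comparisons, which reveal the sign of one directional derivative at a time. In this last group, Stich et al. (2013) proposed acceleration as a heuristic, Lobanov et al. (2024) treated strongly convex costs, and Richtárik and Mahran (2026) obtained $\tilde O(d\sqrt{\beta R^2/\epsilon})$ comparisons. These bounds gain nothing from an agent that optimizes many coordinates at once.

Known lower bounds also leave the question open. Braverman et al. (2020) treat gradient queries, and Dorn et al. (2026) show that $\Omega(d\min\{d,\sqrt\kappa\})$ function values are needed for quadratics. Both kinds of query are linear measurements of the unknown quadratic, whereas a best response solves a linear system. Recovering that system takes order $d_1^2$ values, so the resulting bound is only of order $d\sqrt\kappa/d_1^2$ epochs.

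**Contributions.**

- **Algorithm: acceleration from actions alone.** We prove an exact identity between best responses and gradients (Lemma 1) and derive an accelerated helper (Theorem 1). For $d_1\ge3$ it has no parameters, never increases the cost between epochs, and tolerates approximate responses on strongly convex costs.
- **Optimality: a matching lower bound.** In high dimension no helper is faster, whatever the ratio $d_1/d_2$ (Theorem 2).
- **Generality: convergence without regularity.** A second helper converges at a rate that depends only on dimensions and volumes. It applies to nonsmooth convex costs and their increasing transformations (Theorem 3).

The momentum mechanism we use is Nemirovski's (1982) subspace method, in the normalized form analyzed by Richtárik and Mahran (2026). The one-dimensional case of Lemma 1 is the familiar sign estimator of a normalized gradient (e.g., Saha et al., 2021). Our lower bound shares with Dorn et al. (2026) the idea of comparing a posterior mean matrix with an inverse through a trace identity. As far as we know, the general identity, the treatment of best responses in the lower bound, and the three theorems are new.

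## 2 PRELIMINARIES

Write $z=(x,u)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ for the joint action, $f$ for the private cost of Agent 1, and $f^*$ for its minimum. A *flat* is an affine subspace. It is *admissible* if it is the graph of an affine policy $x\mapsto u$. Equivalently, it has dimension $d_1$ and contains no nonzero direction in $\{0\}\times\mathbb R^{d_2}$.

In epoch $k$, the helper commits to an admissible flat $\mathcal G_k$ and observes only
$$z_k\in\arg\min_{z\in\mathcal G_k}f(z).$$
After $K$ epochs it outputs a point $\hat z$. The initial point is $z_0$. We write
$$\Delta_k:=f(z_k)-f^*,\qquad \chi:=\frac{\sqrt{d\,d_2}}{d_1},\qquad [y]:=\frac{y}{\|y\|},\qquad [0]:=0.$$
The orthogonal projection onto $\mathcal S$ is $P_{\mathcal S}$. The letter $C$ and the symbol $\lesssim$ involve only absolute constants.

**Assumption 1. (Convex cost).** The function $f$ is convex and differentiable and has a unique minimizer $z^*$.

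**Assumption 2. (Ordinal convexity).** The function $f$ is continuous with bounded sublevel sets. Whenever $f(w)<f(z)$, we have $f<f(z)$ on the open segment between $w$ and $z$.

Assumption 1 implies Assumption 2, and either ensures that best responses exist.

### 2.1 ALGORITHM

**Algorithm 1** Random affine policies with memory ($d_1\ge3$)

Initialize $m_0=0$. For $k=1,2,\dots$:

1. Set $\mathcal M_k=\operatorname{span}\{z_{k-1}-z_0,\ m_{k-1}\}$.
2. Draw a uniformly random subspace $\mathcal S_k\subset\mathcal M_k^\perp$ of dimension $d_1-\dim\mathcal M_k$.
3. Commit to the policy with graph $\mathcal G_k=z_0+\mathcal M_k+\mathcal S_k$, and observe $z_k$.
4. Set $w_k=[P_{\mathcal S_k}(z_k-z_0)]$ and $m_k=m_{k-1}+w_k$.

Every $\mathcal G_k$ is almost surely admissible. Indeed, $\mathcal M_1=\{0\}$ and each later $\mathcal M_k$ lies in the direction space of $\mathcal G_{k-1}$. So it meets $\{0\}\times\mathbb R^{d_2}$ trivially, and a random completion to dimension $d_1$ preserves this property. Since $z_{k-1}\in\mathcal G_k$, the policy has the form $u_{k-1}+L_k(x-x_{k-1})$ used by Isa et al. (2026), and $\Delta_k\le\Delta_{k-1}$. Only the choice of $L_k$ differs.

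**Stochastic Framework.** A general helper chooses its policies and output as Borel functions of a random seed and the previous responses. Agent 1 may break ties by any measurable rule depending on the flat and the past. We write $\mathcal F_k$ for the history through epoch $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

## 3 THEORETICAL GUARANTEES

**Intuition.** Imagine deleting one random direction $v$ from the subspace offered to Agent 1. The agent would settle at some point $z'$. When $v$ is restored, convexity forces the agent to move along $v$ against the sign of $\langle\nabla f(z'),v\rangle$. Curvature affects how far the agent moves, but it cannot affect this sign. Averaging the signed direction with the larger subspace fixed gives the observed response direction. Averaging it with the smaller subspace fixed gives the normalized negative gradient at $z'$. The helper can therefore build momentum from gradients at points it never visits.

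### 3.1 ACCELERATED CONVERGENCE

Let $\gamma_p=\mathbb E|v_1|$ for a uniform unit vector $v\in\mathbb R^p$. Then $\sqrt{2/(\pi p)}\le\gamma_p\le1/\sqrt p$.

**Lemma 1. (Response identity).** Suppose Assumption 1 holds. Fix a flat $\mathcal B=o+\mathcal M$, let $n=\dim\mathcal M^\perp$, and let $1\le j\le n$. Let $\mathcal S,\mathcal S'\subset\mathcal M^\perp$ be uniform subspaces of dimensions $j$ and $j-1$. If $z$ minimizes $f$ on $\mathcal B+\mathcal S$ and $z'$ minimizes $f$ on $\mathcal B+\mathcal S'$, then
$$\gamma_j\,\mathbb E\,[P_{\mathcal S}(z-o)]=-\gamma_{n-j+1}\,\mathbb E\,[\nabla f(z')].\tag{1}$$

Recall that the brackets in (1) denote unit vectors. The identity involves no curvature or condition number.

**Theorem 1. (Accelerated action-only alignment).** Suppose Assumption 1 holds, $\|z_0-z^*\|\le R$, and $d_1\ge3$. For every $K\ge1$, Algorithm 1 satisfies the following.

a. If $f$ is $\beta$-smooth, then $\mathbb E\Delta_K\le C\chi^2\beta R^2/K^2$.

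b. If $\|\nabla f\|\le G$ on $\{f\le f(z_0)\}$, then $\mathbb E\Delta_K\le CGR\sqrt{d_2/(d_1K)}$.

For $d_1\in\{1,2\}$, the same bounds hold for a variant that is given $R$.

**Corollary 1. (Linear convergence).** Suppose Assumption 1 holds, $d_1\ge3$, and $f$ is $\beta$-smooth and $\mu_{\rm PL}$-PŁ. Set $\kappa=\beta/\mu_{\rm PL}$. Restarting Algorithm 1 every $\lceil C\chi\sqrt\kappa\rceil$ epochs gives expected gap $\epsilon\le\Delta_0/2$ within
$$O\big((1+\chi\sqrt\kappa)\log(\Delta_0/\epsilon)\big)\ \text{epochs}.$$

Since $\chi\le d/d_1$, this improves the earlier guarantee on convex costs in both conditioning and dimension. The improvement survives imperfect adaptation.

**Proposition 1. (Approximate responses).** Let $f$ be $\mu$-strongly convex and $\beta$-smooth, with $\kappa=\beta/\mu$ and $d_1\ge3$. Suppose Agent 1 returns $z_k\in\mathcal G_k$ with
$$\mathbb E\big(f(z_k)-\min\nolimits_{\mathcal G_k}f\ \big|\ \mathcal F_{k-1},\mathcal G_k\big)\le\theta\Delta_{k-1}+\delta .$$
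For a sufficiently large $C$, set $K=\lceil C\chi\sqrt\kappa\rceil$ and $\Lambda=C\kappa^2dK^2$. If $\theta\le1/\Lambda$, then Algorithm 1 satisfies $\mathbb E\Delta_K\le\Delta_0/2+2\Lambda\delta$.

The inner-loop model of Isa et al. (2026) gives this hypothesis with $\theta=q^T$, where $q$ is the inner contraction factor and $T$ is the epoch length. Thus $T\ge\log\Lambda/\log(1/q)$ preserves the accelerated rate under restarts, down to a floor of $4\Lambda\delta$.

### 3.2 MATCHING LOWER BOUND

**Theorem 2. (Lower bound for every helper).** There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$ and $d\ge\kappa^7$, with any $d_1,d_2\ge1$. Suppose a $K$-epoch helper achieves $\mathbb E\|\hat z-z^*\|^2\le cR^2$ on every positive definite quadratic with condition number at most $\kappa$ and $\|z_0-z^*\|\le R$. Then
$$K\ge c\,(1+\chi\sqrt\kappa).$$

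The helper may use arbitrarily large gains, exact real arithmetic, and unlimited computation. In particular, it may try to infer the cost.

**Corollary 2. (Interaction complexity).** Let $K^\star$ be the least number of epochs in which some helper guarantees $\mathbb E f(\hat z)-f^*\le\epsilon$ for all $\beta$-smooth costs satisfying Assumption 1 and $\|z_0-z^*\|\le R$. If $C\le\beta R^2/\epsilon\le d^{1/7}$, then
$$K^\star=\Theta\big(1+\chi\sqrt{\beta R^2/\epsilon}\big).$$

First-order methods need order $\sqrt{\beta R^2/\epsilon}$ gradients in high dimension (Nemirovski and Yudin, 1983). One gradient is therefore worth $\chi$ best responses. Agents of comparable dimension lose only a constant factor by never communicating. When $d_2\ll d_1$, a best response is worth about $\sqrt{d_1/d_2}$ gradients.

### 3.3 NONSMOOTH AND ORDINAL COSTS

A second geometric fact says that a best response points toward any better action at least as strongly as a random vector in dimension $d_2+1$ would.

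**Lemma 2. (Stochastic domination).** Suppose Assumption 2 holds. Let $\Phi(w)=(Q(w-o),\zeta)\in\mathbb R^{d+1}$, where $Q$ is invertible and $\zeta>0$. Let $\mathcal S\subset\mathbb R^{d+1}$ be a uniform subspace of dimension $d_1+1$, and let $z$ minimize $f$ on the almost surely admissible flat $\Phi^{-1}(\mathcal S)$. For all $w$ and $t$,
$$\mathbb P\big(f(z)>f(w),\ \langle[\Phi z],[\Phi w]\rangle\le t\big)\le\mathbb P(\xi\le t),$$
where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d_2+1}$.

**Theorem 3. (Alignment without a condition number).** Let $d_1\ge2$ and let $D$ be a ball. There is a helper, given only $D$, with the following property. Suppose Assumption 2 holds and $\{f\le\ell\}$ occupies a fraction $\omega>0$ of $D$. Then the first epoch with $f(z_k)\le\ell$ has expectation at most
$$C\,(d/d_1)^2\log^2(2d/d_1)\,\log(2d/\omega).$$

**Corollary 3. (Cutting-plane rate).** Let $f$ be convex and $G$-Lipschitz, with bounded sublevel sets and a minimizer within distance $R$ of $z_0$. Let $\epsilon\le GR/2$. If $d_1\ge2$ and $d/d_1$ is bounded, a helper finds an $\epsilon$-optimal action with probability at least $2/3$ in $O(d\log(GR/\epsilon))$ epochs.

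This is the order of the subgradient complexity at high accuracy (Nemirovski and Yudin, 1983). Cutting-plane methods based on comparisons use $\tilde O(d^2)$ queries (see Richtárik and Mahran, 2026).

## 4 DISCUSSION

Corollary 2 supports a design principle advocated by Isa et al. (2026). In the worst case, in high dimension, modeling the other agent's objective cannot save more than a constant factor over a rule that stores three vectors.

Several limits remain. Acceleration here requires convexity, which the earlier PŁ analysis does not. The random gains $L_k$ are unbounded, and the noise floor in Proposition 1 is larger than that of the unaccelerated method. We do not prove that the logarithm in Corollary 1 is necessary, or that Theorem 2 extends to smaller dimensions. The helper in Theorem 3 is not claimed to be computationally efficient, or optimal when $d_1\ll d$. We report no experiments.

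## 5 CONCLUSION

Random affine policies turn best responses into unbiased information about gradient directions. This yields the optimal interaction complexity for smooth convex costs in high dimension. A related ordinal argument gives the cutting-plane rate for agents of comparable dimension, with no smoothness assumption.

## A ORGANIZATION OF APPENDIX

- Appendix B.1: **Accelerated Convergence.** Lemma 1, Theorem 1, Corollary 1, and Proposition 1.
- Appendix B.2: **Lower Bound.** Two auxiliary lemmas, Theorem 2, and Corollary 2.
- Appendix B.3: **Nonsmooth and Ordinal Costs.** Lemma 2, Theorem 3, and Corollary 3.

## B EXTENDED PROOFS

### B.1 ACCELERATED CONVERGENCE

#### B.1.1 Lemma 1 (Response identity)

*Proof.* If $z^*\in\mathcal B$, both sides vanish. Suppose otherwise, and set $y=P_{\mathcal S}(z-o)$ and $g=\nabla f(z')$.

Both vectors are almost surely nonzero. To see this, fix a minimizer $a$ on $\mathcal B$. If $y=0$, then $a$ also minimizes on $\mathcal B+\mathcal S$, so $\mathcal S$ is orthogonal to the fixed nonzero vector $\nabla f(a)\in\mathcal M^\perp$. If $g=0$, then the proper subspace $\mathcal S'$ contains the fixed nonzero vector $P_{\mathcal M^\perp}(z^*-o)$. Both events have probability zero.

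Couple the subspaces by drawing a uniform orthonormal frame $(v_1,\dots,v_{j-1},v)$ in $\mathcal M^\perp$. Let $\mathcal S'$ be the span of the first $j-1$ vectors and $\mathcal S$ the span of all $j$. Given $\mathcal S$, the vector $v$ is uniform on the unit sphere of $\mathcal S$. Given $\mathcal S'$, it is uniform on the unit sphere of $(\mathcal M+\mathcal S')^\perp$, a space of dimension $n-j+1$ that contains $g$.

By convexity and $g\perp\mathcal M+\mathcal S'$,
$$0\ge f(z)-f(z')\ge\langle g,z-z'\rangle=\langle g,v\rangle\langle y,v\rangle .$$
Both factors are almost surely nonzero, so
$$v\operatorname{sign}\langle y,v\rangle=-v\operatorname{sign}\langle g,v\rangle .$$
Given $\mathcal S$, the left side has mean $\gamma_j[y]$. Given $\mathcal S'$, the right side has mean $-\gamma_{n-j+1}[g]$. Taking expectations proves (1). □

#### B.1.2 Theorem 1 and Corollary 1

*Proof of Theorem 1.* First let $d_1\ge3$. In epoch $k$, apply Lemma 1 and its coupling to $\mathcal B_k=z_0+\mathcal M_k$. Here $j\ge d_1/3$ and $n-j=d_2$. Let $a_k$ minimize $f$ on $\mathcal B_k$, and let $z'_k$ be the auxiliary minimizer. Set $g_k=\nabla f(z'_k)$ and $\Delta'_k=f(z'_k)-f^*$. The flats are nested, so
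$$\Delta_k\le\Delta'_k\le f(a_k)-f^*\le\Delta_{k-1}.$$
We use the convention $0/0=0$.

**Step 1 (Drift of the memory vector).** We have $\gamma_{d_2+1}/\gamma_j\ge\alpha:=\sqrt{d_1/(10d_2)}$. Since $g_k\perp z'_k-z_0$, convexity gives $\langle-g_k,z^*-z_0\rangle\ge\Delta'_k$. Lemma 1 yields
$$\mathbb E_k\langle w_k,z^*-z_0\rangle\ge\alpha\,\mathbb E_k\frac{\Delta'_k}{\|g_k\|}.\tag{2}$$
Also $w_k\perp m_{k-1}$, so $\|m_k\|^2\le k$. Summing (2), for $0\le h<K$ we obtain
$$\mathbb E\Big(\sum_{k=h+1}^K\frac{\Delta'_k}{\|g_k\|}\ \Big|\ \mathcal F_h\Big)\le\frac{2R\sqrt K}{\alpha}.\tag{3}$$
With $h=0$ and $\Delta'_k/\|g_k\|\ge\Delta_K/G$, this proves part b.

**Step 2 (Size of the auxiliary gradients).** Every convex $\beta$-smooth function satisfies
$$\|\nabla f(a)-\nabla f(z)\|^2\le2\beta\big(f(a)-f(z)-\langle\nabla f(z),a-z\rangle\big).$$
Since $g_k\perp a_k-z'_k$, it follows that $\|g_k-\nabla f(a_k)\|^2\le2\beta(\Delta_{k-1}-\Delta_k)$.

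The point $a_k-P_{\mathcal S_k}\nabla f(a_k)/\beta$ lies in $\mathcal G_k$. Hence
$$2\beta\,\mathbb E_k(\Delta_{k-1}-\Delta_k)\ge\mathbb E_k\|P_{\mathcal S_k}\nabla f(a_k)\|^2=\tfrac jn\|\nabla f(a_k)\|^2.$$
Together these bounds give
$$\mathbb E_k\|g_k\|^2\le16\beta\,\frac d{d_1}\,\mathbb E_k(\Delta_{k-1}-\Delta_k).\tag{4}$$

**Step 3 (Recursion).** Let $K\ge2$ and $h=\lfloor K/2\rfloor$. For $h<k\le K$,
$$\Delta_K\le\Delta_h^{1/3}\big(\Delta'_k/\|g_k\|\big)^{2/3}\big(\|g_k\|^2\big)^{1/3}.$$
Sum over $k$ and apply Hölder's inequality, (3), and (4):
$$\frac K2\,\mathbb E(\Delta_K\mid\mathcal F_h)\le\Delta_h^{1/3}\Big(\frac{2R\sqrt K}\alpha\Big)^{2/3}\Big(16\beta\frac d{d_1}\Delta_h\Big)^{1/3}.$$
With $\Gamma=5120\chi^2\beta R^2$, Jensen's inequality gives
$$\mathbb E\Delta_K\le(\Gamma/K^2)^{1/3}(\mathbb E\Delta_h)^{2/3}.$$
The first flat has mean squared distance at most $R^2d_2/d$ from $z^*$, so $\mathbb E\Delta_1\le\beta R^2d_2/(2d)\le\Gamma$. Since $h\ge K/3$ and $729^{2/3}=81$, induction gives $\mathbb E\Delta_K\le81\Gamma/K^2$.

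**Step 4 (The cases $d_1\le2$).** Maintain $v_0=z_0$ and $v_k=\Pi(v_{k-1}+Rw_k/\sqrt k)$, where $\Pi$ projects onto the ball of radius $R$ about $z_0$. Choose $\tilde v_k$ within $R/\sqrt k$ of $v_{k-1}$, with $x$-component different from that of $z_{k-1}$.

If $d_1=2$, let $\mathcal B_k$ be the line through $z_{k-1}$ and $\tilde v_k$. If $d_1=1$, spend an extra epoch on that line and let $\mathcal B_k$ consist of the response alone. In either case, add one uniform orthogonal direction $\mathcal S_k$, observe $z_k$, and set $w_k=[P_{\mathcal S_k}(z_k-o)]$ for any $o\in\mathcal B_k$.

Then $g_k\perp z'_k-\tilde v_k$, so (2) holds with $\tilde v_k$ in place of $z_0$. The online gradient bound (Zinkevich, 2003) gives
$$\sum_{k=h+1}^K\langle w_k,z^*-v_{k-1}\rangle\le\frac{(2R)^2}{2R/\sqrt K}+\sum_{k=1}^K\frac R{2\sqrt k}\le3R\sqrt K.$$
Thus (3) holds with $5$ in place of $2$. Steps 2 and 3 apply as before. The base case follows from $\Delta_1\le\beta R^2/2$ and $\chi^2\ge3/4$. □

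*Proof of Corollary 1.* The PŁ inequality implies $\|z_0-z^*\|^2\le2\Delta_0/\mu_{\rm PL}$ (Karimi et al., 2016). By Theorem 1, each run halves the expected gap. □

#### B.1.3 Proposition 1 (Approximate responses)

*Proof.* Let $z_k^\circ$ be the exact response, $y_k^\circ=P_{\mathcal S_k}(z_k^\circ-z_0)$, and $e_k=f(z_k)-f(z_k^\circ)$. Since $\Delta_k\le\Delta_{k-1}+e_k$, induction gives
$$\mathbb Ee_k\le(1+\theta)^{k-1}(\theta\Delta_0+\delta)\le2(\theta\Delta_0+\delta)\qquad(k\le K).$$
If $\Delta_0\le\Lambda\delta$, then $\mathbb E\Delta_K\le\Lambda\delta+4K\delta\le2\Lambda\delta$. We may therefore assume $\Delta_0>\Lambda\delta$, so that $\mathbb Ee_k\le4\Delta_0/\Lambda$.

Let $I_k$ indicate that $f(a_i)-f^*>\Delta_0/8$ for all $i\le k$. This indicator is $\mathcal F_{k-1}$-measurable. The function $y\mapsto\min_{\mathcal B_k+y}f$ on $\mathcal M_k^\perp$ is convex and $\beta$-smooth. Its gradient is $\nabla f(a_k)$ at $0$ and is orthogonal to $\mathcal S_k$ at $y_k^\circ$. Hence $\beta\|y_k^\circ\|\ge\|P_{\mathcal S_k}\nabla f(a_k)\|$.

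Strong convexity gives $\|z_k-z_k^\circ\|^2\le2e_k/\mu$. When $I_k=1$, it also gives $\|\nabla f(a_k)\|^2\ge\mu\Delta_0/4$. On that event,
$$\|w_k-[y_k^\circ]\|\le\min\Big\{2,\ \frac{6\kappa\sqrt{e_k/\Delta_0}}{r_k}\Big\},\qquad r_k:=\|P_{\mathcal S_k}[\nabla f(a_k)]\|.$$
The variable $r_k$ dominates the absolute value of a coordinate of a uniform unit vector, so $\mathbb E_kr_k^{-2/3}\lesssim d^{1/3}$. Bound the minimum by the geometric mean and apply Hölder's inequality with exponents $4$ and $4/3$. This gives
$$\mathbb E\,I_k\|w_k-[y^\circ_k]\|\lesssim(\kappa^2d/\Lambda)^{1/4}.$$
For a large constant in $\Lambda$, the left side is at most $K^{-1/2}$.

Estimates (2) and (4) hold for the exact responses. Moreover, $\|\sum_{k\le K}I_kw_k\|\le\sqrt K$ and $\|z_0-z^*\|^2\le2\Delta_0/\mu$. Therefore
$$\mathbb E\sum_kI_k\frac{\Delta'_k}{\|g_k\|}\lesssim\frac1\alpha\sqrt{\frac{K\Delta_0}\mu},\qquad\mathbb E\sum_k\|g_k\|^2\lesssim\beta\frac d{d_1}\Delta_0.$$
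Hölder's inequality gives $\mathbb E\sum_kI_k(\Delta'_k)^{2/3}\lesssim(K\chi^2\kappa)^{1/3}\Delta_0^{2/3}$.

If every exact response has gap above $\Delta_0/8$, this sum is at least $K\Delta_0^{2/3}/4$. By the choice of $K$, that event has probability at most $1/8$. Finally,
$$\Delta_K\le\min\{\Delta_0,\ \min\nolimits_kf(z_k^\circ)-f^*\}+\sum\nolimits_ke_k,$$
so $\mathbb E\Delta_K\le\Delta_0/4+4K\Delta_0/\Lambda\le\Delta_0/2$. □

### B.2 LOWER BOUND

We draw a random Hessian with a controlled number of small eigenvalues and run the helper on many independent right-hand sides. Success would reveal the directions of low curvature. Integration by parts shows that revealing them takes many responses.

Take $z_0=0$ and set $\mu=42/\kappa$, so that $d\ge\mu^{-7}$. The constant $\kappa_0$ is chosen last. Two opposite minimizers show that $K\ge1$.

Let $C_1\ge4$ be an absolute constant fixed below. If $d_2<C_1\mu d$, then $d_1\ge d/2$ and $\chi^2\kappa\le168C_1$, so $K\ge1$ suffices. The theorem also holds if $K>\chi/\sqrt\mu$. We therefore assume
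$$d_2\ge C_1\mu d,\qquad K\le\chi/\sqrt\mu.$$
Define
$$\nu=\sqrt{\mu dd_2},\qquad\tau=\nu/\mu.$$
Then $\nu\tau=dd_2$, $\nu\ge4$, and $\tau\ge\sqrt{C_1}\,d\ge2d$.

Symmetric matrices carry the Frobenius inner product, $\|\cdot\|$ is the operator norm, and $N_d=d(d+1)/2$. We use three standard facts about a density $p=e^{-U}$ on a convex domain.

- *Integration by parts:* $\mathbb E(\operatorname{div}X+\langle\nabla\log p,X\rangle)=0$. There are no boundary terms below. Our densities vanish to order $\nu\ge4$ at singular matrices and have Gaussian tails, and our fields have at most one inverse factor.
- *Variance bound* (Brascamp and Lieb, 1976): if $\nabla^2U\succ0$, then $\operatorname{Var}\phi\le\mathbb E\langle(\nabla^2U)^{-1}\nabla\phi,\nabla\phi\rangle$.
- *Concentration* (Ledoux, 2001): if $\nabla^2U\succeq\lambda I$, a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-\lambda t^2/2}$.

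#### B.2.1 The random Hessian

**Lemma 3. (Prior).** There is $a\in\mathbb R$ such that the density
$$p(A)\propto(\det A)^\nu\exp\big(-\tfrac d4\|A-aI\|_F^2\big),\qquad A\succ0,$$
has the following properties.

a. $\mathbb E\operatorname{tr}A^{-1}=\tau$, $\ \mathbb E(\operatorname{tr}A^{-1})^2\le2\tau^2$, and $\mathbb E\operatorname{tr}A^{-2}\le4\tau/\mu$.

b. $\mathbb EA=\bar aI$, where $\bar a=a+2d_2/d\in[1/25,11]$.

c. $\mathbb P(\|A\|>21+t)\le e^{-3d-dt^2/32}$ for $t\ge0$.

d. $\mathbb E\operatorname{tr}(A+sI)^{-1}\le\tau\sqrt{2\mu/s}+11d$ for $s>0$.

*Proof.* Rotation invariance gives $\mathbb EA=\bar aI$ with $\bar a>0$. Put $t_a=\mathbb E\operatorname{tr}A^{-1}$. Integration by parts with $X=I$ and $X=A-\bar aI$ gives
$$\bar a=a+\frac{2\nu t_a}{d^2},\qquad N_d=\frac d2\,\mathbb E\|A-\bar aI\|_F^2+\nu(\bar at_a-d).\tag{5}$$
The first identity forces $t_a\to\infty$ as $a\to-\infty$. The second, with $\bar a\ge a$, forces $t_a\to0$ as $a\to\infty$. By continuity we can choose $a$ with $t_a=\tau$. Then $\bar a=a+2d_2/d$, and so $a\ge-2$.

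The Hessian of $-\log p$ in direction $Y$ is $\frac d2\|Y\|_F^2+\nu\operatorname{tr}(A^{-1}YA^{-1}Y)$. Keeping only the second term, the variance bound gives
$$\operatorname{Var}(\operatorname{tr}A^{-1})\le\nu^{-1}\mathbb E\operatorname{tr}A^{-2}\le\nu^{-1}\mathbb E(\operatorname{tr}A^{-1})^2.$$
Hence $\mathbb E(\operatorname{tr}A^{-1})^2\le2\tau^2$. Keeping only the first term, concentration on a $1/4$-net of the sphere gives
$$\mathbb P(\|A-\bar aI\|>t)\le2\cdot9^de^{-dt^2/16}\le e^{-dt^2/32}\qquad(t\ge10).$$

If $\bar a>11$, then $\operatorname{tr}A^{-1}\le d$ except with probability $e^{-3d}$. Cauchy-Schwarz would give $\tau\le d+\sqrt2\tau e^{-3d/2}$, contradicting $\tau\ge2d$. Thus $\bar a\le11$, and part c follows.

Next, $\mathbb E\|A-\bar aI\|_F^2\le\mathbb E(\|A\|\operatorname{tr}A)\le21d\bar a+O(de^{-d})$. Inserting this in (5) yields $1\le23\bar a+O(e^{-d})$, which completes part b.

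Finally take $X=(A+sI)^{-1}$ with $s\ge0$. Its divergence is $-\frac12((\operatorname{tr}X)^2+\operatorname{tr}X^2)$, so
$$\mathbb E\big((\operatorname{tr}X)^2+\operatorname{tr}X^2\big)=\mathbb E\big(2\nu\operatorname{tr}(A^{-1}X)-d\operatorname{tr}(AX)+da\operatorname{tr}X\big).$$
For $s=0$, this gives $(2\nu-1)\mathbb E\operatorname{tr}A^{-2}\le2\tau^2+d^2+2d\tau\le4\tau^2$, completing part a. For $s>0$, the number $\rho=\mathbb E\operatorname{tr}X$ satisfies $\rho^2\le2\mu\tau^2/s+11d\rho$, which gives part d. □

#### B.2.2 Repeated runs and the posterior

Draw $A$ from Lemma 3 and an independent $b\sim N(0,I)$. Set
$$H=A+\mu I,\qquad f(z)=\tfrac12z^\top Hz-b^\top z.$$
The condition number is at most $\kappa$ when $\|A\|\le21$. Since $\operatorname{tr}H^{-2}\le\mu^{-1}\operatorname{tr}A^{-1}$,
$$\mathbb E\|z^*\|^2\le\tau/\mu,\qquad\mathbb E\|z^*\|^4\le6(\tau/\mu)^2.$$
By scaling, take $R^2=\tau/(\mu\sqrt c)$. Project the output onto the ball of radius $R$. Its mean squared error is then at most
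$$cR^2+4\,\mathbb E\|z^*\|^4/R^2+4R^2e^{-3d}\le26\sqrt c\,\tau/\mu.$$
Fix a seed for which the same bound holds.

We next modify the experiment so that the posterior has a density. Starting with the output map and working backward, replace each decision map by a continuous one. A Borel map is an almost sure limit of continuous maps under the law of its input. That law is unaffected by the replacement, and all later maps and responses are continuous. By dominated convergence, each replacement changes the error by an arbitrarily small amount.

Now let $V_t$ be an orthonormal basis of the direction space of the $t$-th flat, chosen continuously in the policy. Replace the response by the point $z_t$ of that flat satisfying
$$V_t^\top(Hz_t-b)=\xi_t,\qquad\xi_t\sim N(0,\sigma^2I_{d_1})\ \text{independently}.$$
By continuity, for a small enough $\sigma>0$ we still have
$$\mathbb E\|\hat z-z^*\|^2\le\eta^2\tau/\mu,\qquad\eta^2:=27\sqrt c.\tag{6}$$
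No estimate below depends on $\sigma$.

Perform $J=\lceil\nu/\eta^2\rceil$ separate runs with the same $A$ and independent right-hand sides and noises. Index all $JK$ epochs by $t$. Write $b_t$ for the relevant right-hand side and $H_t=V_t^\top HV_t$. Let $\mathcal H$ be generated by all right-hand sides and responses. Changing variables from each $\xi_t$ to $z_t$ shows that the density of $A$ given $\mathcal H$ is proportional to
$$p(A)\prod_t\det(H_t)\exp\Big(-\frac{\|V_t^\top(Hz_t-b_t)\|^2}{2\sigma^2}\Big).\tag{7}$$

Set $\bar A=\mathbb E(A\mid\mathcal H)$ and $\bar H_t=\mathbb E(H_t\mid\mathcal H)$. Integrate by parts in (7) with $X=A-\bar A$, and average over $\mathcal H$. Since $V_t^\top Xz_t=\xi_t-\mathbb E(\xi_t\mid\mathcal H)$, we get
$$N_d=\frac d2\mathbb E\|A-\bar A\|_F^2+\nu\big(\mathbb E\langle A^{-1},\bar A\rangle-d\big)+\sum_t\Big(\mathbb E\langle H_t^{-1},\bar H_t\rangle-d_1+\frac{\mathbb E\|\xi_t-\mathbb E(\xi_t\mid\mathcal H)\|^2}{\sigma^2}\Big).$$
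Conditioning reduces mean squared error. So the last fraction is at most $d_1$, and the first term is at most its counterpart in (5). Comparing the two identities gives
$$\nu\big(\bar a\tau-\mathbb E\langle A^{-1},\bar A\rangle\big)\le\sum_t\mathbb E\langle H_t^{-1},\bar H_t\rangle.\tag{8}$$

The determinants in (7) are what distinguish best responses from linear measurements. The next lemma bounds their contribution.

**Lemma 4. (Contribution of one response).** For every $t$, $\ \mathbb E\langle H_t^{-1},\bar H_t\rangle\lesssim d_1$.

*Proof.* **Case $d_1\le\mu^2d$.** Put $Y=\bar H_t-H_t$. The density (7) is $(d/2)$-strongly log-concave, so the variance bound gives $\mathbb E\|Y\|_F^2\le d_1(d_1+1)/d$. Apply the resolvent identity twice and use $\mathbb E(Y\mid\mathcal H)=0$:
$$\mathbb E\langle H_t^{-1},\bar H_t\rangle=d_1+\mathbb E\operatorname{tr}(\bar H_t^{-1}YH_t^{-1}Y)\le d_1+\frac{d_1(d_1+1)}{\mu^2d}\le3d_1.$$

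**Case $d_1>\mu^2d$.** Now $K\le\mu^{-5/2}$ and $\min\{d_1,d_2\}\ge\mu^{-5}$. By Jensen's inequality and Lemma 3c, $\mathbb E(\|\bar A\|-21)_+\lesssim e^{-3d}$. Since $\operatorname{tr}H_t^{-1}\le d/\mu$, it suffices to prove $\mathbb E\operatorname{tr}H_t^{-1}\lesssim d_1$.

This concerns only the run containing epoch $t$. Condition on that run's right-hand side and responses. Let $\mathcal Z$ be the span of these $K$ responses, and condition also on $AP_{\mathcal Z}$. The noise factors in the single-run version of (7) are now constant.

Write the compression of $A$ to $\mathcal Z^\perp$ as $B+E$, where $B\succ0$ is the Schur complement of the $\mathcal Z$ block. The matrix $E\succeq0$ is known and has rank at most $K$, and $\|B\|,\|E\|\le\|A\|$. The conditional density of $B$ is proportional to
$$(\det B)^\nu\exp\big(-\tfrac d4\|B+E-aI\|_F^2\big)\prod_l\det H_l,$$
where $l$ ranges over the $K$ epochs of this run.

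Split $\mathcal Z^\perp$ into $\mathcal U_1=\operatorname{range}(V_t)\cap\mathcal Z^\perp$ and its orthogonal complement $\mathcal U_2$. Then $d_i-K\le\dim\mathcal U_i\le d_i$. In the corresponding blocks, use the field
$$X=\begin{pmatrix}I&Y/2\\Y^\top/2&0\end{pmatrix},\qquad Y=B_{11}^{-1}B_{12}.$$
Positivity of $B$ gives
$$\|Y\|_F^2\le\|A\|\operatorname{tr}B_{11}^{-1},\qquad\langle B_{12},Y\rangle\le\min\{d_1,d_2\}\|A\|.$$
The terms in integration by parts are bounded as follows.

- The divergence is $\frac12\dim\mathcal U_2\cdot\operatorname{tr}B_{11}^{-1}\ge\frac{d_2}4\operatorname{tr}B_{11}^{-1}$.
- The derivative of $B_{22}-B_{21}B_{11}^{-1}B_{12}$ along $X$ is zero. So the derivative of $\log\det B$ is $\operatorname{tr}B_{11}^{-1}\ge0$.
- Since $0\preceq V_lH_l^{-1}V_l^\top\preceq I/\mu$, the derivative of each $\log\det H_l$ is at least $-\sqrt d\,\|Y\|_F/\mu$.
- The Gaussian term is $-\frac d2\big(\operatorname{tr}(A_{11}-aI)+\langle B_{12},Y\rangle+\langle E_{12},Y\rangle\big)$, and $\|E_{12}\|_F\le\sqrt K\|A\|$.

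Moreover, $\mathbb E\operatorname{tr}(A_{11}-aI)\lesssim\min\{d_1,d_2\}$. The bound by $d_1$ is immediate. For the bound by $d_2$, use $\mathbb E\operatorname{tr}(A-aI)=2d_2$ and the fact that $\mathcal U_1$ has codimension at most $2d_2$ in $\mathbb R^d$.

Let $\psi=\mathbb E\operatorname{tr}B_{11}^{-1}$, which is finite because $\operatorname{tr}B_{11}^{-1}\le\operatorname{tr}A^{-1}$. Averaging the identity and applying Cauchy-Schwarz gives
$$d_2\psi\lesssim d\min\{d_1,d_2\}+\big(d\sqrt K+K\sqrt d/\mu\big)\sqrt\psi.$$
Since $d\min\{d_1,d_2\}\le2d_1d_2$ and $d_2\ge\mu d$, it follows that
$$\psi\lesssim d_1+K/\mu^2+K^2/(\mu^4d)\lesssim d_1.$$
Finally, $\mathcal U_1$ has codimension at most $K$ in $\operatorname{range}(V_t)$, and the compression of $H$ to $\mathcal U_1$ dominates $B_{11}$. Eigenvalue interlacing gives $\operatorname{tr}H_t^{-1}\le K/\mu+\operatorname{tr}B_{11}^{-1}$, whose expectation is $O(d_1)$. □

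#### B.2.3 Theorem 2 and Corollary 2

*Proof of Theorem 2.* We show that (6) makes $\mathbb E\langle A^{-1},\bar A\rangle$ small.

**Step 1 (The runs estimate $H^{-2}$).** Let $\Sigma=J^{-1}\sum_iz_i^*z_i^{*\top}$ and $\hat\Sigma=J^{-1}\sum_i\hat z_i\hat z_i^\top$, where $i$ indexes runs. Write $\|\cdot\|_1$ for the trace norm. By (6), $\mathbb E\|\hat\Sigma-\Sigma\|_1\le3\eta\tau/\mu$.

Given $H$, the $z_i^*$ are independent $N(0,H^{-2})$ vectors. For a unit eigenvector $e$ of $H$ with eigenvalue $\lambda$,
$$\mathbb E\big(\|(\Sigma-H^{-2})e\|^2\mid H\big)\le\frac{3\operatorname{tr}H^{-2}}{J\lambda^2}.$$
The trace norm is at most the sum of the column norms in this basis. Hence
$$\mathbb E\|\Sigma-H^{-2}\|_1\le\sqrt{\frac3J}\ \mathbb E\big(\operatorname{tr}H^{-1}\sqrt{\operatorname{tr}H^{-2}}\big)\le\sqrt{\frac{6\nu}J}\,\frac\tau\mu\le\frac{3\eta\tau}\mu.$$
Since $\hat\Sigma$ is $\mathcal H$-measurable, for large $\kappa_0$ we also have
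$$\mathbb E\langle\hat\Sigma,\bar A\rangle=\mathbb E\,\hat z^\top A\hat z\le2\tau+42\eta^2\tau/\mu+O(e^{-d}R^2)\lesssim\eta\tau/\mu.$$
Set $\bar A_1=\bar A\,\mathbf 1\{\|\bar A\|\le42\}$. These three estimates imply
$$\mathbb E\langle H^{-2},\bar A_1\rangle\lesssim\eta\tau/\mu.\tag{9}$$

**Step 2 (From $H^{-2}$ to $A^{-1}$).** For $L\ge1$,
$$A^{-1}\preceq\frac\mu LA^{-2}+4L\mu H^{-2}+2(A+L\mu I)^{-1}.$$
The three terms cover eigenvalues below $\mu/L$, between $\mu/L$ and $L\mu$, and above $L\mu$, respectively.

Jensen's inequality and Lemma 3c give $\mathbb E\|\bar A-\bar A_1\|^2\lesssim e^{-3d}$, so $\mathbb E\langle A^{-1},\bar A-\bar A_1\rangle\lesssim\tau e^{-d}$. Pair the displayed inequality with $\bar A_1$ and use Lemma 3 and (9):
$$\mathbb E\langle A^{-1},\bar A\rangle\lesssim\tau\big(L^{-1/2}+L\eta+C_1^{-1/2}+e^{-d}\big).$$
Choose $L$ and $C_1$ large, then $\eta$ (that is, $c$) small, and then $\kappa_0$ large. This makes the left side at most $\tau/50$.

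**Step 3 (Conclusion).** Since $\bar a\ge1/25$, inequality (8) and Lemma 4 give $\nu\tau\lesssim JKd_1$. As $J\le2\nu/\eta^2$,
$$K\gtrsim\eta^2\tau/d_1=\eta^2\chi/\sqrt\mu.$$
Together with $K\ge1$, this proves the theorem after decreasing $c$. □

*Proof of Corollary 2.* The upper bound is Theorem 1. For the lower bound, set $\kappa=c\beta R^2/(2\epsilon)$. Multiplying a quadratic by a positive constant leaves all responses unchanged, so normalize its largest eigenvalue to $\beta$. If its condition number is at most $\kappa$, expected gap $\epsilon$ implies $\mathbb E\|\hat z-z^*\|^2\le2\kappa\epsilon/\beta=cR^2$. Apply Theorem 2. □

### B.3 NONSMOOTH AND ORDINAL COSTS

#### B.3.1 Lemma 2 (Stochastic domination)

*Proof.* Put $e=[\Phi w]$ and condition on the projection $\bar{\mathcal S}$ of $\mathcal S$ onto $e^\perp$. Almost surely there is a unique $a\in\bar{\mathcal S}$ with
$$\mathcal S=\mathcal S_a:=\{y+\langle a,y\rangle e:\ y\in\bar{\mathcal S}\}.$$
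Represent $\mathcal S$ as the column span of a Gaussian matrix. This shows that $a$ is a centered Gaussian vector with random covariance $W^{-1}$, where $W$ is a Wishart matrix of size $d_1+1$ with $d$ degrees of freedom. For a fixed unit vector $y$, the variable $1/(y^\top W^{-1}y)$ is chi-squared with $d_2$ degrees of freedom. So $\langle a,y\rangle$ has the law of $\xi/\sqrt{1-\xi^2}$. Let $F$ be its distribution function.

Let $\ell(a)$ be the minimum of $f$ on $\Phi^{-1}(\mathcal S_a)$. For an independent copy $a'$, set $U(a)=\mathbb P_{a'}(\ell(a')\ge\ell(a))$. As for any real random variable, $\mathbb P(U(a)\le s)\le s$.

Suppose $f(z)>f(w)$, and write $\Phi z=y+\langle a,y\rangle e$. Here $y\ne0$ because $\Phi z\neq0$. If $\langle a',y\rangle>\langle a,y\rangle$, then for some $\lambda>0$ the subspace $\mathcal S_{a'}$ contains
$$\Phi z+\lambda\Phi w=(1+\lambda)\,\Phi\Big(\frac{z+\lambda w}{1+\lambda}\Big).$$
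Assumption 2 then gives $\ell(a')<\ell(a)$. Therefore $U(a)\le F(\langle a,[y]\rangle)$.

Finally, $\langle[\Phi z],e\rangle$ is the image of $\langle a,[y]\rangle$ under the increasing map $s\mapsto s/\sqrt{1+s^2}$. The event in the lemma thus implies $U(a)\le\mathbb P(\xi\le t)$, which has probability at most $\mathbb P(\xi\le t)$. □

#### B.3.2 Theorem 3 and Corollary 3

*Proof of Theorem 3.* The helper maintains a density on $D$, initially uniform, and updates it multiplicatively as in Cover (1991). Define
$$\varrho=\frac{d_1-1}d,\qquad b=\sqrt{2\log(8/\varrho)},\qquad\eta=\frac\varrho{6b^4},\qquad\psi(t)=(t+b)_+^2.$$

**Step 1 (Coordinates).** We use the following result (Tyler, 1987; Dümbgen et al., 2015). If a random vector $Y$ gives no mass to proper subspaces, there is a unique $Q\succ0$ with $\det Q=1$ for which $[QY]$ has second moment $I/d$. This $Q$ depends weakly continuously on the law of $Y$.

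Apply it to $Y=w-o$, with $w$ drawn from the current density $p_{k-1}$, to obtain a continuous map $Q(o)$. The field
$$o\mapsto\int\frac{w-o}{\|Q(o)(w-o)\|}\,p_{k-1}(w)\,dw$$
is continuous and points inward on $\partial D$. By Brouwer's theorem it has a zero. At that zero, $[Q(w-o)]$ has mean $0$ and second moment $I/d$. This is the standardization of Hettmansperger and Randles (2002).

Use this $o$ and $Q$ in Lemma 2. Since $(d_2+1)/d=1-\varrho$, dominated convergence lets us choose $\zeta>0$ so small that, for every unit vector $v\in\mathbb R^{d+1}$,
$$\int\big(\sqrt{d_2+1}\,\langle v,[\Phi w]\rangle+b\big)^2p_{k-1}(w)\,dw\le1+b^2-\tfrac34\varrho.\tag{10}$$

**Step 2 (Update).** Play the random flat of Lemma 2, observe $z_k$, and set
$$p_k(w)\propto p_{k-1}(w)\big(1+\eta\psi(t_k(w))\big),\qquad t_k(w)=\sqrt{d_2+1}\,\langle[\Phi z_k],[\Phi w]\rangle.$$
By (10), the logarithm of the normalizing constant is at most $\eta(1+b^2-3\varrho/4)$.

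**Step 3 (Gain at good actions).** The variable $X=\sqrt{d_2+1}\,\xi$ is symmetric, with $\mathbb EX^2=1$, $\mathbb EX^4\le3$, and $\mathbb P(X<-s)\le e^{-s^2/2}$. Hence
$$\mathbb E\psi(X)\ge1+b^2-2e^{-b^2/2}=1+b^2-\varrho/4,\qquad\mathbb E\psi(X)^2\le3b^4.$$
Using $\log(1+s)\ge s-s^2/2$, we get $\mathbb E\log(1+\eta\psi(X))\ge\eta(1+b^2-\varrho/2)$.

Fix $w\in W:=D\cap\{f\le\ell\}$. On the event $f(z_k)\le\ell$, replace $t_k(w)$ by $\sqrt{d_2+1}$. By Lemma 2 the resulting variable stochastically dominates $X$. The replacement raises $\log(1+\eta\psi)$ by at most $\log(2d)$. Since $\psi$ is nondecreasing,
$$\mathbb E_k\log\frac{p_k(w)}{p_{k-1}(w)}\ge\frac{\eta\varrho}4-\log(2d)\,\mathbb P\big(f(z_k)\le\ell\mid\mathcal F_{k-1}\big).\tag{11}$$

**Step 4 (Stopping).** By Jensen's inequality, the average of $\log p_k$ over $W$ is at most $-\log\operatorname{vol}W$. It starts at $-\log\operatorname{vol}D$. Let $K_\ell$ be the first epoch with $f(z_k)\le\ell$. Average (11) over $W$, multiply by $\mathbf 1\{K_\ell\ge k\}$, and sum over $k\le K$:
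$$\frac{\varrho^2}{24b^4}\,\mathbb E\min\{K_\ell,K\}\le\log(1/\omega)+\log(2d).$$
Let $K\to\infty$ and use $\varrho\ge d_1/(2d)$. □

*Proof of Corollary 3.* Let $D$ be the ball of radius $R$ about $z_0$, and let $z^*\in D$ be a minimizer. Every point of $z^*+\frac\epsilon{4GR}(D-z^*)\subset D$ has gap at most $\epsilon/2$. So Theorem 3 applies with $\ell=f^*+\epsilon/2$ and $\omega\ge(\epsilon/(4GR))^d$. By Markov's inequality, with probability at least $2/3$ one of the first $O(d\log(GR/\epsilon))$ responses has gap at most $\epsilon/2$.

The helper does not know which response this is, so it makes one more pass. For each stored response, it plays an admissible flat that contains the latest action and passes within $\epsilon/(2G)$ of the stored one. Such a flat exists because any two points with different $x$-components lie on the graph of an affine policy. The cost never increases during this pass, so the final gap is at most $\epsilon$. □
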